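# When Local Games Suffice for Reactive Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical controller synthesis gains efficiency by ignoring the parts of the environment that are far from the system. We determine when this loses nothing. We consider games whose environment is a product of independent finite-state components with Büchi assumptions. All components move at every step, but each interacts with the system only in its own region. The *capture time* of a component is the number of steps that one copy of it needs to catch up with another copy and imitate it from then on.

Suppose the components have capture time at most $\tau$ and, when left alone, can meet each assumption within $\sigma$ steps. We show that tracking the components within distance $\tau+\sigma$ is sound and complete for every specification over the system state and the outputs it encounters. No radius below the capture time works in all games.

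Our second contribution concerns games of bounded degree over copies of a fixed component, with deterministic generalized Büchi specifications. If the component is mixing, synthesis is polynomial when the capture time is finite, and EXPTIME-complete for a suitable degree bound otherwise. For an arbitrary component without assumptions, either a local game with a clock decides the problem in polynomial time, or the problem is NP-hard or coNP-hard for a suitable degree bound.

## I. Introduction

Reactive synthesis computes a controller as a winning strategy in a game between a system and its environment. For a robot in a building, the environment consists of the doors, people and objects in all rooms, so the game grows exponentially with the number of rooms. Schmuck and Majumdar [1] avoid this growth by solving *local games*, each of which retains only the environment variables of one context. They justify this by the assumption that the moves available in a context do not depend on the other variables.

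Their algorithm is sound but incomplete. They trace this to its commitment to particular local strategies and propose a complete algorithm as future work [1, Sec. V-D]. A more basic question comes first: *do local games contain enough information for any method to be complete, and if not, can some other efficient method be?* We answer it for environments made of independent components by (i) characterizing when a bounded neighborhood of the system suffices, (ii) giving a complete synthesis procedure in that case, and (iii) classifying the components for which synthesis is tractable.

*a) Locality and Capture Time:* Call a component *mixing* if, left alone, it can pass from any state to any other in a fixed number of steps. It is tempting to think that a distant mixing component is irrelevant, since it may be in any state when the robot arrives. This is false. The robot can watch the component while approaching and keep changing its plan, so the state that the environment needs to reach is a moving target.

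What matters is whether the component can catch a moving copy of itself. The time this takes is the required radius, exactly in the absence of environment assumptions and up to an additive term in their presence (Thms. 1 and 2). For a person walking on a connected graph, it is finite precisely when the graph is *cop-win*.

Earlier work gives sufficient conditions for planning with a short horizon [2], sufficient sensor ranges for collision avoidance [3], and a procedure that finds adequate sensors for a given game [4]. Our condition is necessary as well as sufficient, and depends on the environment model alone.

The relations defining capture time adapt those of Nowakowski and Winkler [5] (see also [6]), and transferring strategies along simulations is standard [7]. Brightwell and Winkler [8] and Briceño et al. [9] related dismantlability, which for reflexive graphs means being cop-win, to the absence of long-range effects in constraint systems. Our theorems are counterparts of theirs for games.

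*b) Complexity Dichotomies:* When locality fails for a mixing component, every polynomial algorithm fails as well, because synthesis becomes EXPTIME-complete (Thm. 3). This holds for reachability in a corridor, for a robot with a constant amount of internal state, however far apart the components are placed. The proof shows that the robot can force such components to store data while it is elsewhere. For arbitrary components without assumptions, we give an efficiently testable criterion that separates polynomial cases from NP-hard or coNP-hard ones (Thm. 4).

The closest classification we know is that of motion planning gadgets by Demaine, Hendrickson and Lynch [10]. It treats reversible deterministic gadgets and acyclic gadgets, which change state only when traversed. Our components keep moving under adversarial control, like the environment in [1]. Hardness is also known for restless bandits [11] and for Cops and Robbers [12], but there the dynamics or the graph is part of the input. Here one component is fixed.

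## II. Preliminaries

### A. Reactive Synthesis with Factored Environments

*a) Components:* A *component* $H=(Q,A,\delta,\lambda,\mathcal F)$ consists of a finite state set $Q$, a finite input set $A$ containing the *idle* input $\bot$, a transition map $\delta:Q\times A\to 2^Q\setminus\{\emptyset\}$, an output map $\lambda$ on $Q$, and a finite family $\mathcal F$ of sets of outputs, called *assumptions*. We write $m=|Q|$. Successors and paths under $\bot$ are called *idle*.

The component is *mixing* if, for some $T\ge1$, there is an idle path of length exactly $T$ from every state to every state.

If $\mathcal F=\emptyset$, let $\sigma(H)=0$. Otherwise let $\sigma(H)$ be the least $\sigma$ such that, for all $q\in Q$ and $F\in\mathcal F$, some idle path from $q$ produces an output in $F$ after between $1$ and $\sigma$ steps.

**Assumption 1.** Every component has $\sigma(H)<\infty$.

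*b) Game Graphs:* A *factored game graph* $G$ consists of:

- a finite set $Y$ of system states and components $H_1,\dots,H_n$;
- *scopes* $S_i\subseteq Y$ and input maps $a_i:Y\to A_i$, with $a_i(y)=\bot$ for $y\notin S_i$;
- a system transition map $\rho$.

A state of $G$ is a pair $(x,y)$ with $x\in\prod_iQ_i$ and $y\in Y$. Its *view* consists of $y$ and the outputs $\lambda_i(x_i)$ of the components with $y\in S_i$. The map $\rho$ assigns a non-empty subset of $Y$ to each view. A *play* is an infinite sequence of states with

$$y(k+1)\in\rho(\mathrm{view}(x(k),y(k))),\qquad x_i(k+1)\in\delta_i\big(x_i(k),a_i(y(k+1))\big).\tag{1}$$

These are game graphs as in [1], except that we record the state after the environment's move. That $\rho$ depends only on the view corresponds to [1, Ass. 1].

We write $y\to y'$ if $\rho$ allows $y'$ in some view containing $y$. Let $d_i(y)\in\mathbb N\cup\{\infty\}$ be the distance from $y$ to $S_i$ along $\to$. It drops by at most one per round. Put $N_r(y)=\{i\mid d_i(y)\le r\}$.

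The graph has *degree* at most $\Delta$ if each $y$ has at most $\Delta$ successors and lies in at most $\Delta$ scopes. In that case $|N_r(y)|\le(r+1)\Delta^{r+1}$.

*c) Strategies:* The *trace* of a play is its sequence of views. A *specification* $\varphi$ is an arbitrary set of traces. A play is *fair* if, for all $i$ and $F\in\mathcal F_i$, we have $\lambda_i(x_i(k))\in F$ infinitely often.

A *strategy* maps each finite history, including the states of all components, to a legal system move. It *wins* from a state if every fair play from that state compliant with it has its trace in $\varphi$. The state is then *winning*. A strategy is *complete* if it wins from all winning states.

The *$r$-restriction* of $(x,y)$ is $((x_i)_{i\in N_r(y)},y)$. A strategy is *$r$-local* if its moves depend only on the $r$-restrictions of the states seen so far.

**Remark 1.** We read assumptions as an implication. Suppose the environment can enforce fairness, as it can when the components ignore their inputs. Then its admissible strategies are those that enforce fairness, and every fair play is compliant with one of them. In this case winning means winning against all admissible environment strategies, as required in [1], [13].

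*d) The Synthesis Problem:* An instance of $\mathrm{Syn}(H,\Delta)$ consists of a graph of degree at most $\Delta$ whose components are copies of $H$, a state $(x,y)$, and a deterministic generalized Büchi automaton for $\varphi$. The set $Y$ and the map $\rho$ are listed explicitly. The question is whether $(x,y)$ is winning.

### B. Example

Consider a robot in a building with one person in each room. The system state is the robot's position together with an internal mode. A person is a component with the single input $\bot$, whose state and output are the occupied grid cell and whose scope is the room. In each round the person stays or steps to an adjacent cell. An assumption may say that the doorway is free infinitely often.

We will compare two models of adjacency, with and without diagonal steps. Both are mixing, and both satisfy the locality assumption of [1]. They fall on opposite sides of our dichotomy.

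## III. Capture Time

### A. Catching a Copy

Let $\succeq_0$ be the simulation preorder of $H$. It is the largest relation such that, whenever $q\succeq_0z$, $a\in A$ and $z'\in\delta(z,a)$, some $q'\in\delta(q,a)$ satisfies $\lambda(q')=\lambda(z')$ and $q'\succeq_0z'$. Define

$$q\succeq_{k+1}z\iff\forall z'\in\delta(z,\bot)\ \exists q'\in\delta(q,\bot).\ q'\succeq_kz'.\tag{2}$$

Thus a pursuer at $q$ has $k$ idle rounds, in which outputs are not compared, before it must imitate an evader that started at $z$.

By induction, the relations $\succeq_k$ form an increasing chain of preorders. The chain stabilizes by $k=m^2$ at a preorder $\succeq$ with

$$q\succeq z\iff\forall z'\in\delta(z,\bot)\ \exists q'\in\delta(q,\bot).\ q'\succeq z'.\tag{3}$$

The *rank* of $(q,z)$ is the least $k$ with $q\succeq_kz$, or $\infty$ if there is none.

**Definition 1.** The *capture time* $\tau(H)$ is the largest rank of a pair of states.

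Iterating these definitions computes $\tau(H)$ in polynomial time.

**Example 1.** For a person on a connected graph, $q\succeq_kz$ says that a cop at $q$ catches a robber at $z$, who moves first, within $k+1$ rounds. Hence $\tau<\infty$ if and only if the graph is cop-win.

In a $w\times w$ room with diagonal steps and $w\ge2$, the cop pursues each coordinate separately, and $\tau=w-2$. A $2\times2$ room without diagonal steps is a four-cycle. There an uncaught robber can always take the corner opposite the cop, so $\tau=\infty$.

The next notion compares rank with distance. For component $i$, we say that $q$ *covers* $z$ at $y$ if

- the rank of $(q,z)$ is less than $d_i(y)$, or
- the rank is $0$ and $\lambda_i(q)=\lambda_i(z)$.

If $d_i(y)>\tau(H_i)$, then every state covers every state at $y$.

**Lemma 1.** Let $q$ cover $z$ at $y$, let $y\to y'$, and let $z'\in\delta_i(z,a_i(y'))$. Then there is an *answer* $q'\in\delta_i(q,a_i(y'))$ that covers $z'$ at $y'$ and has the following property. If $(q,z)$ has positive rank, then $(q',z')$ has smaller rank. Otherwise $(q',z')$ has rank $0$ and equal outputs.

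*Proof.* For rank $0$, use the definition of $\succeq_0$. For rank $k\ge1$ we have $d_i(y')\ge d_i(y)-1\ge k$, so the input is idle. By (2), some $q'$ gives rank at most $k-1<d_i(y')$. ∎

**Lemma 2.** Suppose no component has assumptions, and $\hat x_i$ covers $x_i$ at $y$ for all $i$. If $(\hat x,y)$ is winning, then so is $(x,y)$.

*Proof.* The system follows its winning strategy in an imagined play from $(\hat x,y)$, in which each component answers the real one. By Lem. 1, the two plays have the same trace. ∎

### B. Probes

Our lower bounds let the system take the evader's role. A *token* is a state of $H$ stored in the system state. The system *carries* a token for one round by replacing it with an idle successor of its choice.

A *probe* of a copy of $H$, with token $z$ and delay $D$, is the following piece of game graph.

1. For $D$ rounds the system carries the token outside all scopes.
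2. It then spends up to $m^2$ rounds in the scope of this copy only. In each round it picks an input $a$, moves the token along an $a$-transition, and gives $a$ to the copy.

The probe *succeeds* as soon as, in the second stage, the new outputs of copy and token differ. It *fails* if this never happens. By (1), the token moves before the copy, and the system's next move can depend on the outcome.

**Lemma 3.** Let the copy be in state $q$ and the token in state $z$.

(i) If $q\not\succeq_Dz$, the system can make a probe with delay $D$ succeed.

(ii) If $q\succeq_Dz$, the environment can make it fail.

(iii) If $q\not\succeq z$, the system can preserve this while carrying the token, for as long as the copy is idle.

*Proof.* By (2), the system in case (i) can end the delay outside $\succeq_0$, and the environment in case (ii) can end it inside $\succeq_0$. Inside $\succeq_0$, all outputs can be matched. The greatest fixed point defining $\succeq_0$ is reached within $m^2$ iterations, so outside it a mismatch can be forced within $m^2$ rounds. Part (iii) follows from (3). ∎

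All our lower-bound games have sinks *win* and *lose* outside all scopes, and the specification is to reach *win*. By Ass. 1, a play that reaches *lose* can be continued fairly. Forcing *lose* therefore defeats the system.

## IV. Synthesis from Local Games

### A. Local Game Graphs

**Definition 2.** The states of the *local game graph* $G_r$ are the $r$-restrictions $(z,y)$. In each round the system picks $y'$ using $\rho$. For each $i\in N_r(y')$, the environment then picks $z_i'\in\delta_i(q,a_i(y'))$, where $q=z_i$ if $i\in N_r(y)$, and $q$ is a state of its choice otherwise.

A play of $G_r$ is *fair* if, for all $i$ and $F\in\mathcal F_i$, it holds infinitely often that $i\notin N_r(y)$ or $\lambda_i(z_i)\in F$. Traces and winning are defined as in $G$.

We call the components in $N_r(y)$ *tracked*. Intuitively, $G_r$ joins the local games of all rooms, each enlarged by the components within distance $r$. It has $\sum_y\prod_{i\in N_r(y)}|Q_i|$ states.

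### B. Soundness and Completeness

**Theorem 1.** Let $r\in\mathbb N$ satisfy $r\ge\tau(H_i)+\sigma(H_i)$ for all $i$. For every specification, a state is winning in $G$ if and only if its $r$-restriction is winning in $G_r$. Moreover, $G$ has a complete $r$-local strategy.

*Proof.* "⇐": Restricting a play of $G$ gives a play of $G_r$ with the same trace, and preserves fairness. So a winning strategy in $G_r$ is an $r$-local winning strategy in $G$.

"⇒": Let $f$ win from $(x,y)$ in $G$. While playing $(z(k),y(k))$ in $G_r$, the system builds an imagined play $(\hat x(k),y(k))$ of $G$ with $\hat x(0)=x$, and moves as $f$ prescribes there. It maintains the invariant

$$\hat x_i(k)\text{ covers }z_i(k)\text{ at }y(k)\quad\text{for all }i\in N_r(y(k)).\tag{4}$$

This holds initially. It makes the two views equal, so the moves of $f$ are legal in $G_r$ and the traces agree. Write $\tau_i=\tau(H_i)$ and $\sigma_i=\sigma(H_i)$. Each imagined component is updated separately, as follows.

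▸ *Excursions.* Suppose $\mathcal F_i\ne\emptyset$, component $i$ is untracked at time $k$, and no excursion of $i$ is under way. Then one starts. For the next $\sigma_i$ rounds, $\hat x_i$ follows an idle path that meets the next member of $\mathcal F_i$ in a fixed cyclic order. At all times from $k$ to $k+\sigma_i$ we have

$$d_i\ge r+1-\sigma_i>\tau_i.$$

Hence the inputs are indeed idle, and (4) holds for $i$ throughout.

▸ *Other rounds.* If $i$ is untracked at time $k+1$, let $\hat x_i$ make any legal move. Otherwise $z_i(k+1)\in\delta_i(q,a_i(y(k+1)))$ for some $q$ as in Def. 2. The state $\hat x_i(k)$ covers $q$ at $y(k)$. This follows from (4) if $i$ was tracked at time $k$, and from $d_i(y(k))>\tau_i$ if it was not. Let $\hat x_i(k+1)$ be an answer. Lem. 1 gives (4).

Now suppose the play of $G_r$ is fair, and fix $i$ with $\mathcal F_i\neq\emptyset$. If $i$ is untracked infinitely often, it makes infinitely many excursions, so it meets each of its assumptions infinitely often.

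Otherwise, from some time on, $i$ is tracked and all its imagined moves are answers. The rank then reaches $0$, after which $\hat x_i$ and $z_i$ produce equal outputs forever. Again $\hat x_i$ meets its assumptions.

The imagined play is therefore fair and compliant with $f$, so the common trace lies in $\varphi$.

For the last claim, fix a winning strategy for each winning state of $G_r$ and select among them by the initial restriction. ∎

**Corollary 1.** Under the hypothesis of Thm. 1, let $\varphi$ be given by a deterministic generalized Büchi automaton. A complete controller for $G$ can be computed in time polynomial in the sizes of $G_r$, the automaton and the assumptions. In particular, if $\tau(H)<\infty$, then $\mathrm{Syn}(H,\Delta)\in\mathrm P$ for every $\Delta$.

*Proof.* The product of $G_r$ with the automaton is a GR(1) game, which is solvable in polynomial time [14]. For fixed $H$ and $\Delta$, the graph $G_r$ has $O(|Y|)$ states. ∎

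The winning condition of a hierarchical reactive game [1, Def. 3] is a set of traces whenever its local specifications read only the system state and the outputs in scope. Thm. 1 then applies to it. Unlike the algorithm of [1], our procedure solves the local games jointly.

### C. Optimality of the Radius

**Theorem 2.** Let $H$ be a component and let $r<\tau(H)$.

(i) Some reachability game with two copies of $H$ has no complete $r$-local strategy.

(ii) If $H$ is mixing and $\tau(H)=\infty$, some reachability game with one copy of $H$ has a winning state from which no $r$-local strategy wins.

*Proof.* (i) Take $q\not\succeq_rz$. From $y_0$, the system picks one of the two copies and probes it with token $z$ and delay $r$. It wins on success and loses on failure.

By Lem. 3, both $((q,z),y_0)$ and $((z,q),y_0)$ are winning. Both scopes are at distance $r+1$ from $y_0$, so an $r$-local strategy picks the same copy in both states. In one of them this copy is at $z$, and the environment makes the probe fail.

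(ii) Take $q\not\succeq z$. The game is a single probe with token $z$ and delay $T+r$, with the copy initially at $q$. This state is winning by Lem. 3.

An $r$-local strategy does not see the copy up to time $T$, so the token's state at time $T$ is fixed in advance. The environment steers the copy to that state in $T$ rounds and then repeats the token's moves. ∎

Thus a finite radius suffices in all games over $H$ if and only if $\tau(H)<\infty$. Without assumptions, the least such radius is exactly $\tau(H)$.

## V. The Complexity of Complete Synthesis

### A. Mixing Components

Thm. 2 leaves open whether a different efficient algorithm could succeed where local games fail. We now show that for mixing components none can.

**Theorem 3.** Let $H$ be mixing. If $\tau(H)<\infty$, then $\mathrm{Syn}(H,\Delta)\in\mathrm P$ for every $\Delta$. If $\tau(H)=\infty$, then $\mathrm{Syn}(H,\Delta)$ is EXPTIME-complete for some $\Delta$.

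For every fixed $D$, hardness holds for reachability games in which distinct scopes are more than $D$ steps apart and $Y=\{1,\dots,n\}\times M$. Here $M$ is independent of $n$, and the first coordinate changes by at most one per round.

As $\mathrm P\ne\mathrm{EXPTIME}$, this separation is unconditional. Fix a mixing $H$ with $\tau(H)=\infty$. We first find two states between which the component cannot switch unnoticed.

**Proposition 1.** There are states $g,h$ such that no $q\succeq g$ has an idle successor $q'\succeq h$.

*Proof.* Let $g$ be $\succeq$-maximal and suppose no $h$ works. For each $h$, pick $q\succeq g$ with an idle successor $q'\succeq h$. Maximality gives $g\succeq q$. By (3), $g$ has an idle successor $g'\succeq q'\succeq h$.

Since $h$ was arbitrary, (3) gives $g\succeq z$ for all $z$. Every state reaches $g$ in $T$ idle steps, so $\tau(H)\le T+m^2$, a contradiction. ∎

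A *cell* consists of $4T$ copies of $H$, indexed by $p=(c,b,e)\in\mathbb Z_T\times\{0,1\}\times\{1,2\}$. For each such $p$, fix two infinite $T$-periodic idle paths $u_p^0,u_p^1$ with

$$u_p^b(c)=g,\qquad u_p^{1-b}(c+1)=h.\tag{5}$$

These exist because $H$ is mixing. The cell *holds* the bit $v$ at time $k$ if $x_p(k)\succeq u_p^v(k)$ for all $p$. It holds $v$ *exactly* if $x_p(k)=u_p^v(k)$ for all $p$.

**Proposition 2.**

(i) If a cell holds $b$ at time $k$ and is idle in the next round, it does not hold $1-b$ at time $k+1$.

(ii) A cell never holds both bits.

(iii) If it holds neither bit at time $k$, there are distinct $p_0,p_1$ with $x_{p_v}(k)\not\succeq u_{p_v}^v(k)$ for $v=0,1$.

*Proof.* For (i), apply Prop. 1 and (5) to the copy $(k\bmod T,b,1)$.

For the other parts, let $B_v=\{p\mid x_p(k)\not\succeq u_p^v(k)\}$, and consider $p=(k\bmod T,0,e)$. Suppose $p\notin B_0\cup B_1$. Then $x_p(k)\succeq g$ and $x_p(k)\succeq u_p^1(k)$. By (3), $x_p(k)$ has an idle successor $\succeq u_p^1(k+1)=h$, contradicting Prop. 1.

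This applies to both values of $e$, so $|B_0\cup B_1|\ge2$, which proves (ii). In case (iii) both sets are also non-empty, so they have distinct representatives. ∎

**Example 2.** In the four-cycle of Example 1, $\succeq$ is equality and $g,h$ are opposite corners. A person walking from $g$ to $h$ must pass through a third corner. At that moment the robot can start tokens at $g$ and $h$ and keep both away from the person indefinitely. The evidence of the attempted change survives until the robot arrives.

*Proof of Thm. 3.* The first claim is Cor. 1. Membership in EXPTIME follows by solving the full GR(1) game.

For hardness, recall that EXPTIME is alternating polynomial space [15]. After padding, adding a step counter and coding in binary, we obtain a fixed alternating machine with tape alphabet $\{0,1\}$ and two choices per step. Acceptance is EXPTIME-hard on those inputs $w$ for which all branches halt without leaving the $n=|w|$ input positions.

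▸ *The game.* We use $n$ cells, and initially cell $j$ holds $w_j$ exactly. The system state contains the current cell, the time modulo $T$, the machine's control state, and the bounded data needed below. All probes have delay $D$.

To *challenge* a bit $v$ at time $k$, the system picks $p$ and probes copy $p$ of the current cell with token $u_p^v(k)$. By Lem. 3, the system can force success if the cell does not hold $v$. The environment can force failure if the cell holds $v$ exactly.

One machine step consists of three phases.

1. *Read.* The system picks $b$ and challenges $1-b$. On failure it loses. On success, $b$ is taken as the scanned symbol.
2. *Choose.* In an existential state the system picks the machine's choice $c\in\{0,1\}$. In a universal state it waits $T$ rounds and then obtains $c$ from the current cell as in Phase 1.
3. *Write.* Let $b'$ be the symbol to be written. The system waits $T$ rounds. It then either challenges $b'$, winning on success and losing on failure, or spends one round moving to the machine's next cell and control state.

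Waiting and moving take place outside all scopes. An accepting control state wins. A rejecting control state, or a move off the tape, loses.

At any time during these phases the system may instead begin an *audit*. If it does so at time $k$, it picks a direction and indices $p_0\ne p_1$, and starts the tokens $u_{p_0}^0(k)$ and $u_{p_1}^1(k)$. Carrying both, it walks one cell per round in that direction, for at least one round, and stops at a cell of its choice. There it probes copy $p_0$ with the first token while carrying the second. It then probes copy $p_1$ with the second token. It wins if both probes succeed, and loses otherwise.

This graph has the stated form, and its degree is bounded in terms of $H$. Every entry into a scope follows $D$ rounds outside all scopes, which gives the stated separation.

▸ *If the machine accepts, the system wins.* As soon as a cell other than the current one holds neither bit, the system audits it, using the indices from Prop. 2(iii). Each of the two copies stays idle until its own scope is entered. By Lem. 3(iii) and (i), both probes succeed.

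Until this happens, the system maintains two facts:

- every other cell holds its tape symbol;
- at the start of Phase 1, the current cell does not hold the complement of its tape symbol.

Both hold initially. Prop. 2(i) preserves the first fact from round to round, and gives the second when a cell becomes current.

Hence the system can read the correct symbol. In a universal state it can obtain some $c$, by Prop. 2(ii). In an existential state it picks an accepting successor. After the wait in Phase 3, if the cell does not hold $b'$, the system challenges $b'$ and wins. Otherwise it moves on, and the cell it leaves holds its new symbol.

The simulated configuration thus remains accepting. Since the machine halts, the system reaches *win*.

▸ *If the machine rejects, the environment forces lose.* It moves each non-current cell along the paths $u_p^v$, where $v$ is that cell's tape symbol. It does the same for all cells during the round in which the head moves.

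It uses the $T$ waiting rounds to make the current cell hold a chosen bit exactly. In Phase 2 this bit is a choice leading to a rejecting configuration, and in Phase 3 it is $b'$.

So at the start of each challenge, the current cell holds the intended bit exactly, and the environment makes any challenge of that bit fail. Without an audit, the system therefore loses a challenge or follows a branch to a rejecting state.

If an audit begins, the audited cell is not the cell where it began. In every such candidate cell with symbol $v$, the environment lets copy $p_v$ repeat the moves of token $v$. This is possible because they start in the same state. Wherever the system stops, one of its two probes fails. The walk is finite, so the play reaches *lose*. ∎

**Example 3.** Let every room be a $2\times2$ grid with one person and no assumptions. With diagonal steps, $\tau=0$, so the robot need only watch its own room, and synthesis at bounded degree is polynomial. Without diagonal steps, no radius suffices for all games, and synthesis is EXPTIME-complete for a suitable degree bound.

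### B. Arbitrary Components

A periodic traffic light has infinite capture time, but a clock predicts it. A bottle that is never replaced records the robot's past actions. To cover such cases, we now let $H$ be any component with $\mathcal F=\emptyset$.

Call a transition $q'\in\delta(q,a)$ *redundant* if some $q''\in\delta(q,a)$ with the same output satisfies $q''\succeq_0q'$ and $q'\not\succeq_0q''$. As in simulation minimization [16], we delete all redundant transitions. By Lem. 4 in the appendix, this changes neither the relations $\succeq_k$ nor the winning states. We assume it has been done.

Write $q\approx z$ if $q\succeq z\succeq q$, and let $[q]$ be the class of $q$. An *anchor* is a state that lies on an idle cycle and is $\succeq_0$-maximal among the states of its class that do so.

**Definition 3.** The component $H$ is *tame* if both of the following hold.

(T1) Every set $\delta(q,\bot)$ has a $\succeq$-greatest element. We denote its class by $s[q]$.

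(T2) If $q$ is reachable from an anchor under any inputs, then $[q']=s[q]$ for all $a\in A$ and $q'\in\delta(q,a)$.

Both conditions can be tested in time polynomial in the size of $H$. Put $P=m!$. Under (T1), Lem. 5 in the appendix shows that $s$ permutes the classes, that $s^P$ is the identity, and that every class contains an anchor.

**Theorem 4.** Let $H$ be a component without assumptions.

(i) If $H$ is tame, then $\mathrm{Syn}(H,\Delta)\in\mathrm P$ for every $\Delta$.

(ii) If (T1) fails, then $\mathrm{Syn}(H,\Delta)$ is coNP-hard for some $\Delta$.

(iii) If (T1) holds and (T2) fails, then $\mathrm{Syn}(H,\Delta)$ is NP-hard for some $\Delta$.

Both lower bounds hold for reachability.

*Proof.* ▸ (i) Let $(x,y)$ be the initial state and put $r=m^2$. There are boundedly many copies in $N_r(y)$, and we track these at all times.

For each other copy $i$, replace $x_i$ by an anchor in $[x_i]$. The old and new states cover each other at $y$, so by Lem. 2 the answer is unchanged. Let $Z_i(k)$ be the set of states in the class $s^k[x_i]$ that are reachable from an anchor. This set depends only on $k\bmod P$. By (T2), every transition from $Z_i(k)$ leads into $Z_i(k+1)$. Any pair of states in $Z_i(k)$ has rank at most $r$.

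Modify $G_r$ so that it stores $k\bmod P$. When copy $i$ becomes tracked at time $k+1$, require the state $q$ of Def. 2 to lie in $Z_i(k)$.

The real, tracked and imagined states of copy $i$ at time $k$ now all lie in $Z_i(k)$. Real plays therefore still restrict to local plays. In the converse direction of Thm. 1 there are no excursions, and capture time is used only to know that an untracked imagined state covers $q$. This remains true, because the rank is at most $r<d_i$.

The modified game thus has the same winner. It has $O(|Y|)$ states and is solved as in Cor. 1.

▸ (ii) Suppose $\delta(q,\bot)$ has no greatest element. Pick a maximal element $g$ and an element $h$ with $g\not\succeq h$. By maximality, every $q'\in\delta(q,\bot)$ with $q'\succeq g$ satisfies $q'\not\succeq h$.

We reduce from unsatisfiability of CNF formulas whose variables form three groups, with each clause containing at most one literal from each group. Any 3-CNF formula takes this form after making three copies of each variable and adding binary clauses that equate them.

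Use one copy of $H$ per variable, initially at $q$. After one idle round, the system starts three tokens $t_1,t_2,t_3\in\{g,h\}$ of its choice and carries them along the list of clauses.

It may stop at a clause if, for each literal of the clause, the token of that literal's group started at $g$ when the literal is positive and at $h$ when it is negative. It then probes the clause's copies in turn with their tokens, carrying the remaining tokens meanwhile. It wins if all probes succeed. It loses if one fails or if it runs off the list.

Suppose the formula is unsatisfiable. Call variable $i$ true if $x_i(1)\succeq g$. Some clause is false. The copies of its positive literals are $\not\succeq g$, and those of its negative literals are $\not\succeq h$. The system picks this clause and wins by Lem. 3.

Suppose instead that the formula has a satisfying assignment. The environment moves the true variables to $g$ and the false ones to $h$. Each copy that starts equal to its group's token then follows that token. In any clause at which the system may stop, the probe of a true literal fails.

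▸ (iii) Take a shortest path that starts at an anchor $\alpha$ and ends with a transition violating (T2). If its length is $\ell$, it ends outside $s^\ell[\alpha]$. Extend it by greatest idle successors until its length is a multiple of $P$. Since $s$ is a permutation, it now ends at a state $\beta\not\approx\alpha$.

Precede this path by $m$ turns around a closed idle path of length $P$ at $\alpha$. We call the result the *script*. In the game below, all copies start at $\alpha$, and all phases are padded to begin at multiples of $P$.

To *mark* a copy, the system enters its scope, runs a token along the script and gives the script's inputs to the copy. It wins if the outputs differ after some step. At any point of the script, including both ends, it may break off and probe the copy with the current token and delay $0$. It then wins on success and loses on failure.

Each copy is marked at most once. Its *nominal state* is $\beta$ if it has been marked, and $\alpha$ otherwise. We claim that, for each copy not yet probed, the following hold at the start of every phase:

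- the environment can keep its state $\approx$ its nominal state, without conceding a win during marking;
- the system can either win during marking or keep its state $\preceq$ its nominal state.

For the first claim, the environment keeps an unmarked copy on the closed path at $\alpha$. It follows the token during marking and takes greatest idle successors afterwards. Lem. 5 gives the claim.

For the second claim, Lem. 5 covers unmarked copies. During marking, the system breaks off and wins if the copy ever fails to simulate the token. Suppose this never happens and the outputs always agree.

At the $m+1$ times $0,P,\dots,mP$ of the marking, the copy's state is $\succeq_0\alpha$. It is also $\preceq\alpha$, because all its inputs so far were idle. Two of these states coincide. That state lies on an idle cycle and in $[\alpha]$, so the anchor $\alpha$ simulates it.

From then on, copy and token simulate each other, by Lem. 4. The copy therefore ends the script in $[\beta]$, and Lem. 5 completes the claim.

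Name the states $\alpha,\beta$ as $v,w$ in such a way that $w\not\succeq v$. Consider a probe with token $v$ and delay $m^2$. By the claim and Lem. 3, the system can make it succeed on a copy of nominal state $w$. The environment can make it fail on a copy of nominal state $v$.

Given a 3-CNF formula, use one copy per literal occurrence. For each variable in turn, the system picks a truth value. The graph then makes it mark those occurrences of the variable that are needed to give true literals nominal state $w$ and false literals nominal state $v$.

Next, for each clause, the system picks one of its occurrences and probes it as above. It wins if all these probes succeed, and loses otherwise. The initial state is winning exactly when the formula is satisfiable.

In both reductions the degree is bounded in terms of $H$. ∎

**Example 4.** A deterministic cyclic traffic light is tame. A door that the environment must initially set to be open forever or locked forever violates (T1). A bottle that can be picked up and never reappears satisfies (T1) and violates (T2).

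## VI. Conclusion

For environments made of independent finite-state components, a bounded neighborhood supports complete synthesis in all games exactly when each component can catch a copy of itself. For a fixed mixing component and bounded degree, the same condition separates polynomial time from EXPTIME-completeness. For an arbitrary fixed component without assumptions, and unless $\mathrm P=\mathrm{NP}$, synthesis is polynomial at every degree bound only if a local game with a clock already decides it.

Our lower bounds are worst-case statements over system graphs, so a particular robot may be easier to control. We leave open the exact complexity of the hard cases in Thm. 4, its extension to components with assumptions, and the treatment of components that influence one another.

## Appendix: Additional Lemmas

**Lemma 4.** Let $\mathcal F=\emptyset$. Deleting all redundant transitions changes neither the relations $\succeq_k$ nor the winning states of any game over $H$.

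The resulting component has the following property. Suppose $q\succeq_0z\succeq_0q$, and $q'\in\delta(q,a)$ and $z'\in\delta(z,a)$ have equal outputs. If $q'\succeq_0z'$, then $z'\succeq_0q'$.

*Proof.* Form the disjoint union of $H$ and its pruned version, and write $q^\flat$ for the pruned copy of $q$. Clearly $q\succeq_0q^\flat$.

By finiteness, each successor of a state is simulated by a non-redundant successor with the same input and output. Hence $\{(q^\flat,z)\mid q\succeq_0z\}$ is a simulation, and $q^\flat\succeq_0q$.

By transitivity, each $\succeq_k$ agrees on the two halves of the union. Applying Lem. 2 in both directions to games over the union shows that the winning states agree as well.

For the last claim, $z\succeq_0q$ gives some $z''\in\delta(z,a)$ with the same output as $q'$ and $z''\succeq_0q'\succeq_0z'$. The transition to $z'$ is not redundant, so $z'\succeq_0z''\succeq_0q'$. ∎

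**Lemma 5.** Assume (T1) and let $P=m!$.

(i) The map $s$ is a well-defined, order-preserving permutation of the classes, and $s^P$ is the identity.

(ii) An idle path from $q$ whose length is a multiple of $P$ ends in a state $\preceq q$. It ends in $[q]$ if it always takes greatest successors.

(iii) Every class contains an anchor, and every anchor lies on a closed idle path of length $P$.

*Proof.* Let $q^+$ be a greatest idle successor of $q$. By (3), $q\succeq z$ holds if and only if $q^+\succeq z^+$. So $s$ is well defined, monotone and injective. There are at most $m$ classes, which gives (i).

By monotonicity, an idle path of length $k$ from $q$ ends in a class at most $s^k[q]$, with equality along greatest successors. This gives (ii).

For (iii), follow greatest successors from $q$. The states at times $0,P,\dots,mP$ lie in $[q]$, and two of them coincide. So $[q]$ contains a state on an idle cycle, and hence an anchor. An anchor lies on a simple idle cycle, whose length is at most $m$ and therefore divides $P$. ∎
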